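\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\title{The optimal drift in the Bou\'e--Dupuis formula\\
and functions of bounded variation\\ on the Wiener space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\wm}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\FC}{\mathcal{F}C_b^{\infty}}
\newcommand{\ind}{\boldsymbol{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\maketitle

\begin{abstract}
The Bou\'e--Dupuis formula writes $\log\ex[e^{F(B)}]$, for a functional $F$ of a Brownian motion $B$, as a supremum over drifts adapted to $B$. This supremum need not be attained. We prove that it is attained, by a unique drift, whenever the normalized weight $e^{F}$ has bounded variation on the Wiener space and finite entropy. This covers every law of finite Fisher information, as well as Brownian motion conditioned on any set of positive measure and finite perimeter. For such weights, a drift that is optimal up to $\ve$ lies within $\ve^{1/4}$ of the optimal one, outside an event of probability $O(1/\sqrt{\log(1/\ve)})$. The constant depends only on the total variation, and no bound of this kind has a better rate. We also find the sharp rate at which the variation of smooth approximations of $e^F$ may diverge in the existence theorem. Finally, we prove pathwise uniqueness of finite-energy solutions to path-dependent stochastic differential equations with additive noise and a drift of bounded variation.
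\end{abstract}

\section{Introduction}\label{s:intro}
Let $B=\{B_t\}_{t\ge0}$ be a standard Brownian motion in $\R^d$. The formula of Bou\'e and Dupuis \cite{bd} reads
\begin{align}\label{e:bd}
 \log\ex\bigl[e^{F(B)}\bigr]
 =\sup_{v}\ex\left[F\Bigl(B+\int_0^{\cdot}v_t\,dt\Bigr)
 -\frac12\int_0^\infty|v_t|^2\,dt\right],
\end{align}
where $v$ ranges over square-integrable processes adapted to $B$. It was first obtained for bounded $F$ and a finite time horizon. After extensions by Lehec \cite{leh} and \"Ust\"unel \cite{ust}, among others, Hariya and Watanabe \cite{hw} proved it for all $F$ such that $F(B)$ and $e^{F(B)}$ are integrable. Its applications include large deviations \cite{bd}, functional inequalities \cite{bor,leh,hw} and quantum field theory \cite{bg}.

The proofs in \cite{leh,hw} replace $e^F$ by smooth cylinder functions, for which an optimal drift is available, and so produce a maximizing sequence \cite[Remark~2.2]{hw}. They do not tell whether this sequence converges, or whether \eqref{e:bd} has a maximizer at all. By F\"ollmer's theorem \cite{fol}, a maximizer exists under finite entropy if one is free to choose the probability space and the filtration. Whether it can be built from the given Brownian motion is a question of strong solvability of a path-dependent equation, raised in \cite[Section~2.3]{leh}; see also \cite{fuz,ust}. Tsirelson's example \cite{tsi} shows that the answer can be negative. The purpose of this paper is to show that one derivative of $e^F$, in the weak sense of bounded variation, is enough.

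We now fix the setting. Let $\W$ be the space of continuous paths $w:[0,\infty)\to\R^d$ with $w(0)=0$, with the topology of locally uniform convergence and the Wiener measure $\wm$. Put $\LL=L^2([0,\infty);\R^d)$. A {\it drift} is an $\R^d$-valued process $v$, progressively measurable for the augmented filtration of $B$, with $|v|_\LL<\infty$ a.s. We write $B^v=B+\int_0^\cdot v_t\,dt$, and $\V$ for the set of drifts with $\ex|v|_\LL^2<\infty$. Let $F:\W\to[-\infty,\infty)$ be measurable with
\begin{align*}
 0<Z:=\int_\W e^F\,d\wm<\infty,
\end{align*}
and set
\begin{align*}
 f:=e^F/Z,\qquad d\mu:=f\,d\wm,\qquad
 J(v):=\ex\bigl[F(B^v)\bigr]-\frac12\ex|v|_\LL^2\quad(v\in\V).
\end{align*}
One always has $J(v)\in[-\infty,\log Z]$; see Lemma~\ref{l:defect}. Under $\mu$, the coordinate process is a Brownian motion plus $\int_0^\cdot u_t(w)\,dt$ for a progressively measurable $u$, the F\"ollmer process of $\mu$. The equation mentioned above is
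\begin{align}\label{e:fol}
 X_t=B_t+\int_0^tu_s(X)\,ds,\quad t\ge0.
\end{align}

Let $\FC$ be the set of functions $g(w)=\phi(w(t_1),\dots,w(t_m))$, where $\phi$ is smooth and bounded together with all its derivatives. The gradient of such a function is $Dg=\sum_i\nabla_i\phi(w(t_1),\dots,w(t_m))\ind_{[0,t_i]}\in\LL$. For $\delta>0$, define
\begin{align*}
 \TV_\delta(f):=\inf\left\{\int_\W|Dg|_\LL\,d\wm;\ g\in\FC,\ g\ge0,\ \|f-g\|_1\le\delta\right\},
\end{align*}
and put $\TV(f):=\sup_{\delta>0}\TV_\delta(f)$. Then $\TV(f)$ is the usual total variation, and it is finite exactly when $f$ has {\it bounded variation} in the sense of \cite{fh,ammp}. Our assumptions are
\begin{align*}
 \thetag{V}\ \ \liminf_{\delta\downarrow0}\frac{\TV_\delta(f)}{\sqrt{\log(1/\delta)}}=0;
 &&
 \thetag{H}\ \ \int_\W f\log f\,d\wm<\infty.
\end{align*}
Every $f$ of bounded variation satisfies \thetag{V}.

\begin{thm}\label{t:main}
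Assume \thetag{V}.

\noindent\thetag{1} There is a drift $v^*$ such that $X=B^{v^*}$ has law $\mu$ and solves \eqref{e:fol}. Pathwise uniqueness holds among solutions of \eqref{e:fol} with law $\mu$.

\noindent\thetag{2} Some $v\in\V$ satisfies $J(v)=\log Z$ if and only if \thetag{H} holds. In that case $v^*$ is the unique maximizer in \eqref{e:bd}, and every maximizing sequence converges to $v^*$ in $\LL$, in probability.

\noindent\thetag{3} There is an absolute constant $C$ such that, if $0<\ve<1$ and $v\in\V$ satisfies $J(v)\ge\log Z-\ve$, then
\begin{align}\label{e:rate}
 \pr\bigl(|v-v^*|_\LL\ge\ve^{1/4}\bigr)\le C\,\frac{1+\TV(f)}{\sqrt{\log(1/\ve)}}.
\end{align}
\end{thm}

The growth allowed in \thetag{V} and the right-hand side of \eqref{e:rate} are both sharp.

\begin{thm}\label{t:sharp}
The following examples exist, with $F$ real-valued and $e^{|F|}\in L^q(\wm)$ for all $q<\infty$.

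\noindent\thetag{1} For every $c>0$, there is $F$ with $\limsup_{\delta\downarrow0}\TV_\delta(f)/\sqrt{\log(1/\delta)}\le c$ for which the supremum in \eqref{e:bd} is not attained.

\noindent\thetag{2} There is an absolute constant $c>0$ such that, whenever $0<\ve<1$ and $1\le A\le\sqrt{\log(1/\ve)}$, one can find $F$ and $v\in\V$ with
\begin{align*}
 \TV(f)\le\frac Ac,\qquad J(v)\ge\log Z-\ve,\qquad
 \pr\bigl(|v-v^*|_\LL\ge c\bigr)\ge\frac{cA}{\sqrt{\log(1/\ve)}}.
\end{align*}
\end{thm}

The next remark describes the scope of these results and compares them with earlier ones.

\begin{rem}\label{r:main}
\thetag{1} Suppose that $\mu$ has finite Fisher information, that is, $\sqrt f$ lies in the Sobolev space $\mathbb{D}^{1,2}$, and put $I=4\int_\W|D\sqrt f|_\LL^2\,d\wm$. Then $\TV(f)\le\sqrt I$ by the Schwarz inequality, and \thetag{H} follows from the logarithmic Sobolev inequality. Hence the optimal drift exists whenever the right-hand side of that inequality is finite. It also exists for every $F\in\mathbb{D}^{1,1}$ bounded from above, by the chain rule.

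\noindent\thetag{2} Let $S\subset\W$ have positive measure and finite perimeter, meaning $\TV(\ind_S)<\infty$, and take $F=\log\ind_S$. Among the $v\in\V$ with $B^v\in S$ a.s., exactly one then minimizes $\frac12\ex|v|_\LL^2$. The minimum is $-\log\wm(S)$, and the minimizer turns $B$ into a Brownian motion conditioned on $S$. By the coarea formula \cite{ammp}, almost every sublevel set of a function in $\mathbb{D}^{1,1}$ has finite perimeter. (Theorem~12 in the arXiv version of \cite{ust} asserts that there is no such drift when $S$ is convex and $\wm(S)<1$. That assertion already fails for $S=\{w(1)>0\}$, $d=1$, where \eqref{e:fol} is a Markovian equation with a Lipschitz drift on each $[0,T]$, $T<1$.)

\noindent\thetag{3} An optimal drift was known to exist for regular cylinder densities bounded away from zero \cite[Theorem~7]{leh}, and under convexity and integrability assumptions on $-F$ \cite[Theorem~11]{ust}. By \cite[Theorem~8]{ust}, attainment amounts to invertibility of $w\mapsto w-\int_0^\cdot u_t(w)\,dt$. The general sufficient conditions for this that we know of concern $u$ rather than $F$. They require continuous differentiability along the Cameron--Martin space \cite[Theorem~4]{ust}, or exponential integrability of the squared Hilbert--Schmidt norm of $Du$ \cite{uz}. Theorem~\ref{t:main} needs no continuity, convexity or positivity of $f$.

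\noindent\thetag{4} In Theorem~\ref{t:sharp}\thetag{1} one has $\inf_g\{\|f-g\|_1+t\,\TV(g)\}=O(t^s)$ as $t\downarrow0$ for every $s<1$. So fractional smoothness of order less than one does not suffice. On the other hand, we do not claim that \thetag{V} is necessary for an individual $F$. Markovian structure \cite{ver}, for example, is a separate source of strong solutions.
\end{rem}

The interpolation behind Theorem~\ref{t:main} also works when regularity is imposed on the drift of an equation instead of its law. In the last section we prove pathwise uniqueness of finite-energy solutions to $dX_t=b_t(X)\,dt+dB_t$ when $b$ is an adapted vector field of bounded variation on $\W$. For such equations this plays the role of Ambrosio's theorem \cite{amb} on ordinary differential equations. We also treat discontinuous feedback rules of threshold type.

\medskip
The paper is arranged as follows. Theorem~\ref{t:main} is proven in Section~\ref{s:main}: Subsection~\ref{ss:exist} derives it from an estimate comparing two drifts, and Subsection~\ref{ss:comp} proves that estimate. Section~\ref{s:sharp} contains the examples for Theorem~\ref{t:sharp}, and Section~\ref{s:sde} deals with path-dependent equations.

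\medskip
We write $x_+=\max\{x,0\}$, and $\|\cdot\|_1$ for the norm of $L^1(\wm)$. The relative entropy is denoted by $H(\,\cdot\mid\cdot\,)$. For a continuous local martingale $m$ in a Euclidean space, $[m]$ is the sum of the quadratic variations of its orthonormal coordinates.

\section{Proof of Theorem~\ref{t:main}}\label{s:main}

In this section $B$ may be a Brownian motion with respect to any filtration satisfying the usual conditions. A {\it weak drift} is a process $v$, progressively measurable for that filtration, with $|v|_\LL<\infty$ a.s. For such $v$, put
\begin{align*}
 \E^v_t:=\exp\left(-\int_0^tv_s\cdot dB_s-\frac12\int_0^t|v_s|^2\,ds\right)>0,\quad 0\le t\le\infty.
\end{align*}
For a bounded continuous function $\phi$ on $\W$, set
\begin{align*}
 \phi_t(w):=\int_\W\phi\bigl(w(\cdot\wedge t)+w'((\cdot-t)_+)\bigr)\,\wm(dw').
\end{align*}
This is continuous in $(t,w)$, equals $\int_\W\phi\,d\wm$ at $t=0$, and tends to $\phi(w)$ as $t\to\infty$. Evaluated along a Brownian motion, it is a martingale.

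\begin{lem}\label{l:gir}
Let $v$ be a weak drift. For bounded continuous $\phi$, the process $\E^v_t\phi_t(B^v)$ is a martingale when stopped at any stopping time $\sigma$ for which $\int_0^\sigma|v_t|^2\,dt$ is bounded. For every measurable $\phi\ge0$,
\begin{align}\label{e:gir}
 \ex\bigl[\E^v_\infty\,\phi(B^v)\bigr]\le\int_\W\phi\,d\wm.
\end{align}
\end{lem}

\begin{proof}
By Girsanov's theorem, $B+\int_0^{\cdot\wedge\sigma}v_t\,dt$ is a Brownian motion under $\E^v_\sigma\,d\pr$, which gives the first claim. Fatou's lemma then yields \eqref{e:gir} for bounded continuous $\phi\ge0$. Both sides define finite Borel measures on $\W$, so the inequality extends to measurable $\phi\ge0$.
\end{proof}

We measure how far a weak drift is from being optimal by
\begin{align*}
 \eta(v):=\ex\bigl[\bigl(1-\E^v_\infty f(B^v)\bigr)_+\bigr].
\end{align*}
Since $1\le x+(1-x)_+$, inequality \eqref{e:gir} shows that, for every Borel set $S\subset\W$,
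\begin{align}\label{e:tv}
 \pr(B^v\in S)\le\mu(S)+\eta(v).
\end{align}

\begin{lem}\label{l:defect}
For $v\in\V$, the value $J(v)$ is well defined in $[-\infty,\log Z]$, and $\eta(v)^2\le\log Z-J(v)$.
\end{lem}

\begin{proof}
Put $\Phi=\E^v_\infty f(B^v)$. Then $\ex\Phi\le1$ by \eqref{e:gir}, and
\begin{align*}
 \log\Phi=F(B^v)-\log Z-\int_0^\infty v_t\cdot dB_t-\frac12|v|_\LL^2.
\end{align*}
Hence $F(B^v)_+$ is integrable and $\log Z-J(v)=-\ex\log\Phi\ge0$. Complete $\Phi\,d\pr$ to a probability measure $\mathbb{Q}$ by putting the missing mass on an extra point. Then $H(\pr\mid\mathbb{Q})=-\ex\log\Phi$ and $\eta(v)=\pr(\Phi<1)-\mathbb{Q}(\Phi<1)$. The claim follows from Pinsker's inequality.
\end{proof}

The core of the paper is the following estimate, in which $f$ is an arbitrary probability density.

\begin{prop}\label{p:key}
There is an absolute constant $C$ such that, if $0<\delta<1$ and $v^0,v^1$ are weak drifts with $\eta(v^0),\eta(v^1)\le\delta$, then
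\begin{align*}
 \pr\bigl(|v^1-v^0|_\LL^2\ge\delta\bigr)\le C\,\frac{1+\TV_\delta(f)}{\sqrt{\log(1/\delta)}}.
\end{align*}
\end{prop}

\subsection{Existence and stability of the optimal drift}\label{ss:exist}

We first deduce Theorem~\ref{t:main} from Proposition~\ref{p:key}. Two known facts are needed.

\begin{lem}[\cite{fol}; see \cite{leh}, Theorem~2 and its proof]\label{l:fol}
Under $\mu$, we have $|u|_\LL<\infty$ a.s., and $\beta(w):=w-\int_0^\cdot u_t(w)\,dt$ is a Brownian motion for the filtration of the coordinate process. Moreover,
\begin{align*}
 \log f=\int_0^\infty u_t\cdot d\beta_t+\frac12|u|_\LL^2\quad\mu\text{-a.s.},\qquad
 H(\mu\mid\wm)=\frac12\int_\W|u|_\LL^2\,d\mu\in[0,\infty].
\end{align*}
\end{lem}

\begin{lem}[\cite{leh}, Theorem~7; \cite{hw}, Lemma~2.5]\label{l:leh}
Let $g\in\FC$ be a probability density with $\inf g>0$. Then there is $v\in\V$ such that $B^v$ has law $g\,d\wm$ and $\frac12\ex|v|_\LL^2=\int_\W g\log g\,d\wm$.
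\end{lem}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Apply Proposition~\ref{p:key} along a sequence $\delta\downarrow0$ realizing the lower limit in \thetag{V}. We find that, for weak drifts $v$ and $v_n$,
\begin{align}\label{e:conv}
 \eta(v)=0,\ \ \eta(v_n)\to0\quad\Longrightarrow\quad|v_n-v|_\LL\to0\ \text{ in probability}.
\end{align}
In particular, at most one weak drift has $\eta=0$.

\thetag{1} If $X$ solves \eqref{e:fol} and has law $\mu$, then $(X,B)$ has the law of $(w,\beta)$ under $\mu$. Lemma~\ref{l:fol} gives $\E_\infty^{u(X)}f(X)=1$, so that $\eta(u(X))=0$. This proves pathwise uniqueness.

For existence, choose densities $g_n$ as in Lemma~\ref{l:leh} with $\|f-g_n\|_1\to0$. Work on $(\W,\mu)$ with the Brownian motion $\beta$, and let $v_n$ be the corresponding drifts. They are adapted functionals of $\beta$. Lemma~\ref{l:defect}, applied to $\log g_n$ in place of $F$, gives $\E^{v_n}_\infty g_n(\beta^{v_n})\ge1$ a.s. Hence $\eta(v_n)\le\|f-g_n\|_1$ by \eqref{e:gir}. As $u$ is a weak drift on this space with $\eta(u)=0$, \eqref{e:conv} shows that $v_n\to u$ in probability. The same functionals evaluated at $B$ therefore converge to a drift $v^*$, and $(B,v^*)$ has the law of $(\beta,u)$. Thus $X=B^{v^*}$ has law $\mu$ and $v^*=u(X)$.

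\thetag{2} We have $\frac12\ex|v^*|_\LL^2=H(\mu\mid\wm)$. Under \thetag{H}, it follows that $v^*\in\V$ and
\begin{align*}
 J(v^*)=\int_\W F\,d\mu-H(\mu\mid\wm)=\log Z.
\end{align*}
Conversely, if $v\in\V$ and $J(v)=\log Z$, then $\eta(v)=0$ by Lemma~\ref{l:defect}. So $v=v^*$, and \thetag{H} holds. Maximizing sequences converge by Lemma~\ref{l:defect} and \eqref{e:conv}.

\thetag{3} Apply Proposition~\ref{p:key} to $v^*$ and $v$ with $\delta=\sqrt\ve$.
\end{proof}

\subsection{Comparison of two drifts}\label{ss:comp}

We turn to Proposition~\ref{p:key}. Fix $g\in\FC$ with $g\ge0$ and $\|f-g\|_1\le\delta$, and put
\begin{align*}
 A:=\int_\W|Dg|_\LL\,d\wm,\qquad\ell:=\log(1/\delta),\qquad r:=\delta^{3/4}.
\end{align*}
It is enough to bound the probability by $C(1+A)/\sqrt\ell$. We may assume that $A<\sqrt\ell$ and that $\delta$ is smaller than a suitable absolute constant, since otherwise this bound is trivial.

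We join the two drifts by a segment. Let $k=v^1-v^0$ and, for $0\le\theta\le1$, let $X^\theta$ and $\E^\theta$ denote $B^v$ and $\E^v$ for $v=v^0+\theta k$. Then
\begin{align}\label{e:etheta}
 \E^\theta_t=\E^0_t\exp\bigl(-\theta N_t-\theta^2R_t/2\bigr),\qquad
 N_t:=\int_0^tk_s\cdot dX^0_s,\quad R_t:=\int_0^t|k_s|^2\,ds.
\end{align}
Put $\Phi^\theta_t:=\E^\theta_t\,g_t(X^\theta)$ and
\begin{align*}
 a_t&:=\int_0^1\Phi^\theta_t\,d\theta,&
 m_t&:=\int_0^1\E^\theta_t\,(Dg)_t(X^\theta)\,d\theta,\\
 \tilde a_t&:=\int_0^1\theta\,\Phi^\theta_t\,d\theta,&
 M_t&:=\int_0^1\E^\theta_t\,(|Dg|_\LL)_t(X^\theta)\,d\theta.
\end{align*}
The process $m$ takes values in a fixed finite-dimensional subspace of $\LL$, and $|m_t|_\LL\le M_t$.

\begin{lem}\label{l:id}
The processes $\Phi^\theta,a,\tilde a,m,M$ are continuous local martingales, and
\begin{align}\label{e:id}
 a_tN_t+\tilde a_tR_t=\langle m_t,k\ind_{[0,t]}\rangle_\LL+\Phi^0_t-\Phi^1_t.
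\end{align}
For every stopping time $\tau\le\infty$,
\begin{align}\label{e:l1}
 \ex M_\tau\le A,\qquad \ex|\Phi^i_\tau-1|\le5\delta\quad(i=0,1).
\end{align}
\end{lem}

\begin{proof}
Stop when $\int_0^t(|v^0_s|^2+|v^1_s|^2)\,ds$ reaches a given level. Lemma~\ref{l:gir} then applies to all $\theta$ at once, and Fubini's theorem gives the local martingale property. By \eqref{e:etheta} and the definition of $g_t$,
\begin{align}\label{e:dtheta}
 \partial_\theta\Phi^\theta_t=-(N_t+\theta R_t)\Phi^\theta_t
 +\E^\theta_t\,\bigl\langle(Dg)_t(X^\theta),k\ind_{[0,t]}\bigr\rangle_\LL.
\end{align}
Integration over $\theta$ yields \eqref{e:id}.

The processes $M$ and $\Phi^i$ are nonnegative supermartingales, with $M_0=A$ and $\Phi^i_0\le1+\delta$. This proves the first bound in \eqref{e:l1}. By Jensen's inequality and \eqref{e:gir},
\begin{align*}
 \ex(1-\Phi^i_\tau)_+\le\ex(1-\Phi^i_\infty)_+\le\eta(v^i)+\|f-g\|_1\le2\delta.
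\end{align*}
The second bound follows because $|x-1|=2(1-x)_++x-1$.
\end{proof}

From now on, $\tau$ is the first time at which one of the conditions
\begin{align}\label{e:stop}
 R_t\ge\delta,\qquad M_t\ge\sqrt\ell,\qquad\max_{i=0,1}|\Phi^i_t-1|\ge r,\qquad|N_t|\ge\delta^{1/3}
\end{align}
holds, with $\tau=\infty$ if there is no such time. None of them holds at $t=0$.

\begin{lem}\label{l:stop}
For $t\le\tau$ and $0\le\theta\le1$,
\begin{align}\label{e:small}
 |\Phi^\theta_t-1|\le3\delta^{1/3},\qquad N_t^2\le36\,\ell\,(R_t+r^2).
\end{align}
Moreover,
\begin{align}\label{e:split}
 \pr(R_\infty\ge\delta)\le\pr(R_\tau\ge\delta)+A/\sqrt\ell+10\,\delta^{1/4}.
\end{align}
\end{lem}

\begin{proof}
Let $t\le\tau$. Integrating \eqref{e:dtheta} from $0$ to $\theta$, we get
\begin{align*}
 |\Phi^\theta_t-1|\le r+(\delta^{1/3}+\delta)\max_{\theta'}\Phi^{\theta'}_t+\sqrt{\ell\delta}.
\end{align*}
As $\delta$ is small, this shows that the maximum is at most $2$, and then gives the first bound in \eqref{e:small}. In particular $a_t\ge1/2$ and $0\le\tilde a_t\le1$. Now \eqref{e:id} yields
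\begin{align*}
 |N_t|\le2\bigl(\sqrt{\ell R_t}+R_t+2r\bigr)\le4\sqrt\ell\,\bigl(\sqrt{R_t}+r\bigr),
\end{align*}
which implies the second bound. Consequently $N_t^2\le72\,\ell\delta<\delta^{2/3}$. On $\{\tau<\infty\}$, one of the first three conditions in \eqref{e:stop} must therefore hold at time $\tau$. By \eqref{e:l1}, the second has probability at most $A/\sqrt\ell$, and the third at most $10\delta/r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:key}]
Let $h_t$ be the orthogonal projection of $k\ind_{[0,t]}$ onto the finite-dimensional space containing $m$. It is a continuous process of locally finite variation, and $|h_t|_\LL^2\le R_t$. Equating the local martingale parts of the two sides of \eqref{e:id}, we obtain
\begin{align*}
 a_t\,k_t\cdot dB_t=\langle h_t,dm_t\rangle_\LL-N_t\,da_t-R_t\,d\tilde a_t+d\Phi^0_t-d\Phi^1_t.
\end{align*}
Take quadratic variations. By the Kunita--Watanabe inequality,
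\begin{align*}
 a_t^2\,dR_t\le5\bigl(R_t\,d[m]_t+N_t^2\,d[a]_t+R_t^2\,d[\tilde a]_t+d[\Phi^0]_t+d[\Phi^1]_t\bigr).
\end{align*}
We divide by $R_t+r^2$ and integrate over $[0,\tau]$. Using $a_t\ge1/2$, $R_t\le1$ and \eqref{e:small}, we arrive at
\begin{align}\label{e:log}
 \log\Bigl(1+\frac{R_\tau}{r^2}\Bigr)\le20\Bigl([m]_\tau+36\,\ell\,[a]_\tau+[\tilde a]_\tau
 +\frac{[\Phi^0]_\tau+[\Phi^1]_\tau}{r^2}\Bigr).
\end{align}
All five local martingales are bounded up to time $\tau$. The processes $a$ and $\tilde a$ stay within $3\delta^{1/3}$ of $1$ and $1/2$, respectively, and $\Phi^i$ stays within $r$ of $1$. Hence
\begin{align*}
 \ex[a]_\tau\le9\delta^{2/3},\qquad\ex[\tilde a]_\tau\le9\delta^{2/3},\qquad\ex[\Phi^i]_\tau\le r^2.
\end{align*}
For $m$, we combine the bound $M_\tau\le\sqrt\ell$ with \eqref{e:l1}:
\begin{align*}
 \ex[m]_\tau\le\ex|m_\tau|_\LL^2\le\sqrt\ell\;\ex M_\tau\le A\sqrt\ell.
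\end{align*}
Thus, $\delta$ being small, the right-hand side of \eqref{e:log} has expectation at most $20A\sqrt\ell+60$. On $\{R_\tau\ge\delta\}$, the left-hand side is at least $\log(\delta/r^2)=\ell/2$. Markov's inequality and \eqref{e:split} give
\begin{align*}
 \pr(R_\infty\ge\delta)\le\frac{41A}{\sqrt\ell}+\frac{120}{\ell}+10\,\delta^{1/4}\le C\,\frac{1+A}{\sqrt\ell}.
\end{align*}
Taking the infimum over $g$ finishes the proof.
\end{proof}

\begin{rem}\label{r:proof}
\thetag{1} Averaging a derivative over the segment between two solutions is a familiar device for Markovian equations with singular drift; see, e.g., \cite{gm}. The logarithmic functional in \eqref{e:log} is borrowed from Crippa and De~Lellis \cite{cd}. The point specific to the present problem is identity \eqref{e:id}, which involves no derivative of the F\"ollmer process. The place of a Lipschitz constant is taken by the quadratic variation of $m$, and an $L^1$ bound on $m$ suffices to control it.

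\noindent\thetag{2} Proposition~\ref{p:key} also gives stability with respect to the weight. Let $f$ and $f'$ satisfy \thetag{V}, with drifts $v^*$ and $v'$ from Theorem~\ref{t:main}\thetag{1}, and suppose $\|f-f'\|_1\le\delta<1$. Then $\eta(v')\le\delta$ by \eqref{e:gir}, so that
\begin{align*}
 \pr\bigl(|v^*-v'|_\LL^2\ge\delta\bigr)\le C\,(1+\TV(f))/\sqrt{\log(1/\delta)}.
\end{align*}
This is a dimension-free modulus of continuity, in the target measure, for the causal optimal transport map considered in \cite{ms}.
\end{rem}

\section{Proof of Theorem~\ref{t:sharp}}\label{s:sharp}

We use a smooth variant of Tsirelson's equation \cite{tsi}. Take $d=1$; in higher dimensions, let everything depend on the first coordinate only. For $k\ge0$, put
\begin{align*}
 I_k:=(1+2^{-k-1},1+2^{-k}],\qquad e_k:=|I_k|^{-1/2}\ind_{I_k},\qquad\xi_k(w):=\int_0^\infty e_k\,dw.
\end{align*}
Under $\wm$, the $\xi_k$ are independent standard Gaussian variables, independent of $w(1)$. Given $0<p\le1$, let $\chi$ be the indicator function of a set $\{w(1)\le x\}$, $x\le\infty$, of measure $p$. With an absolute constant $\Lambda\ge16$ to be chosen in Lemma~\ref{l:sep}, set $\psi_k:=\Lambda^{-k}\sin(\Lambda^{k+2}\xi_{k+1})$. For $1\le n\le\infty$, define
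\begin{align*}
 u^n:=\chi\sum_{0\le k<n}\psi_ke_k,\qquad
 F_n:=\chi\sum_{0\le k<n}\Bigl(\psi_k\xi_k-\frac12\psi_k^2\Bigr),\qquad f_n:=e^{F_n}.
\end{align*}
The process $u^n$ is adapted, because $I_{k+1}$ precedes $I_k$. We have $|u^n|_\LL\le2$ and $F_n=\int_0^\infty u^n\,dw-\frac12|u^n|_\LL^2$. Therefore $f_n$ is a probability density with F\"ollmer process $u^n$, and $e^{|F_n|}$ has all moments. The functional $J$ associated with $F_n$ is
\begin{align}\label{e:Jn}
 J_n(v)=-\frac12\ex\bigl|v-u^n(B^v)\bigr|_\LL^2,\quad v\in\V.
\end{align}

\begin{lem}\label{l:var}
For $n<\infty$, we have $\TV(f_n)\le4+\Lambda^2p\sqrt n$ and $\|f_\infty-f_n\|_1<2\Lambda^{-n}$.
\end{lem}

\begin{proof}
Write $f_n=1+\chi(L-1)$, where $L$ is the function $f_n$ for $p=1$. Then
\begin{align*}
 D\log L=\sum_{k<n}\psi_ke_k+\Lambda^2\sum_{k<n}\cos(\Lambda^{k+2}\xi_{k+1})(\xi_k-\psi_k)\,e_{k+1}.
\end{align*}
Under $L\,d\wm$, each $\xi_k-\psi_k$ with $k<n$ is standard Gaussian. Hence $\int_\W|DL|_\LL\,d\wm\le2+\Lambda^2\sqrt n$. Approximate $\chi$ by smooth monotone $[0,1]$-valued functions of $w(1)$; their gradients have $L^1$-norm at most $1$. Independence and a smooth cutoff in the finitely many variables involved then give
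\begin{align*}
 \TV(f_n)\le\|L-1\|_1+p\,(2+\Lambda^2\sqrt n),
\end{align*}
which implies the first bound. The second follows from Pinsker's inequality, since
\begin{align*}
 H(f_\infty\wm\mid f_n\wm)=\frac12\int_\W|u^\infty-u^n|_\LL^2\,f_\infty\,d\wm\le\Lambda^{-2n}.\tag*{\qedhere}
\end{align*}
\end{proof}

For $n<\infty$ and $z\in\{0,1\}$, define $v^{n,z}\in\V$ and $X^{n,z}=B^{v^{n,z}}$ by
\begin{align*}
 v^{n,z}=u^n(X^{n,z})+z\pi\Lambda^{-n-1}\chi(B)\,e_n.
\end{align*}
This equation is solved explicitly on $I_n,I_{n-1},\dots,I_0$ in turn. By \eqref{e:Jn},
\begin{align}\label{e:near}
 J_n(v^{n,0})=0,\qquad J_n(v^{n,1})\ge-\Lambda^{-2n},\qquad J_\infty(v^{n,z})\ge-2\Lambda^{-2n}.
\end{align}
The small initial difference between the two drifts grows to a size independent of $n$.

\begin{lem}\label{l:sep}
There are absolute constants $\Lambda\ge16$ and $c_0>0$ such that, for all $n$ and $p$,
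\begin{align*}
 \pr\bigl(|\xi_0(X^{n,1})-\xi_0(X^{n,0})|\ge c_0\bigr)\ge p/2.
\end{align*}
\end{lem}

\begin{proof}
Condition on $\chi(B)=1$; this does not affect the law of the $\xi_k(B)$. The variables $y^z_k:=\Lambda^{k+1}\xi_k(X^{n,z})$ satisfy
\begin{align*}
 y^z_n=\Lambda^{n+1}\xi_n(B)+z\pi,\qquad y^z_k=\Lambda^{k+1}\xi_k(B)+\Lambda\sin y^z_{k+1}\quad(k<n).
\end{align*}
Put $s_k:=|\sin((y^1_k-y^0_k)/2)|$ and $\varphi_k:=(y^1_k+y^0_k)/2$. Then
\begin{align*}
 s_n=1,\qquad s_{k-1}=|\sin(\Lambda s_k\cos\varphi_k)|\quad(1\le k\le n).
\end{align*}
Given $\{\xi_j(B)\}_{j>k}$, the value of $s_k$ is fixed, while $\varphi_k$ is Gaussian with variance at least $1$. The conditional density of $\varphi_k$ modulo $2\pi$ is therefore at most $1$. For $\lambda>0$, H\"older's inequality gives
\begin{align*}
 \int_0^{2\pi}\frac{d\varphi}{|\sin(\lambda\cos\varphi)|^{1/4}}
 &\le2\left(\int_{-1}^1\frac{dx}{|\sin\lambda x|^{3/4}}\right)^{1/3}
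 \left(\int_{-1}^1\frac{dx}{(1-x^2)^{3/4}}\right)^{2/3}\\
 &\le C_0(1+\lambda^{-1/4})
\end{align*}
with an absolute constant $C_0\ge1$. Choose $\Lambda=(2C_0)^4$. Then $\ex s_{k-1}^{-1/4}\le C_0+\frac12\ex s_k^{-1/4}$, and $\ex s_0^{-1/4}\le2C_0$ by induction. So $s_0\ge(4C_0)^{-4}$ with conditional probability at least $1/2$. Since $|y^1_0-y^0_0|\ge s_0$, we may take $c_0=(4C_0)^{-4}/\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
\thetag{1} Take $F=F_\infty$. By Lemma~\ref{l:var}, the upper limit in question is at most $\Lambda^2p$, which is at most $c$ for small $p$. By \eqref{e:Jn} and \eqref{e:near}, the supremum of $J_\infty$ is $0$.

Suppose that it is attained at $v\in\V$, and write $B^v=\Psi(B)$ with $\Psi:\W\to\W$ Borel. Let $\beta(w)=w-\int_0^\cdot u^\infty_t(w)\,dt$. By \eqref{e:Jn}, we have $\beta(B^v)=B$. By Lemma~\ref{l:defect} and \eqref{e:tv}, $B^v$ has law $\mu$. Hence $\Psi(\beta(w))=w$ for $\mu$-a.e.\ $w$.

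Given $\kappa>0$, Lusin's theorem provides a compact set $K\subset\W$ with $\wm(K)\ge1-\kappa$ on which $\Psi$ is uniformly continuous. We have $\eta(v^{n,z})\to0$ by \eqref{e:near}. So \eqref{e:tv} shows that the event
\begin{align*}
 \bigl\{B\in K,\ \beta(X^{n,z})\in K,\ X^{n,z}=\Psi(\beta(X^{n,z}))\bigr\}
\end{align*}
has probability at least $1-2\kappa-o(1)$ as $n\to\infty$. Furthermore, $\beta(X^{n,z})\to B$ in probability, by \eqref{e:Jn} and \eqref{e:near}. As $\kappa$ is arbitrary, $X^{n,z}\to\Psi(B)$ in probability for both values of $z$. This contradicts Lemma~\ref{l:sep}.

\thetag{2} Take $n=\lceil\log(1/\ve)\rceil$, $p=A/\sqrt{\log(1/\ve)}$ and $F=F_n$. Lemma~\ref{l:var} gives $\TV(f_n)\le(4+2\Lambda^2)A$. By \eqref{e:near}, we have $v^*=v^{n,0}$, and $v=v^{n,1}$ satisfies $J_n(v)\ge-\ve$. Since $|v-v^*|_\LL\ge|\xi_0(X^{n,1})-\xi_0(X^{n,0})|$, Lemma~\ref{l:sep} completes the proof.
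\end{proof}

\section{Application to path-dependent equations}\label{s:sde}

We now use the segment of Subsection~\ref{ss:comp} to study
\begin{align}\label{e:sde}
 X_t=B_t+\int_0^tb_s(X)\,ds,\quad0\le t\le1,
\end{align}
where $b:[0,1]\times\W\to\R^d$ is progressively measurable for the filtration of the coordinate process. Drifts are extended by zero after time $1$. A solution has {\it finite energy} if $|b(X)|_\LL<\infty$ a.s.

We say that $b$ has {\it bounded variation} if it is the limit in $L^1(\wm;\LL)$ of a sequence $\zeta_j$ with
\begin{align*}
 \sup_j\int_\W\|D\zeta_j\|_{\mathrm{HS}}\,d\wm<\infty,
\end{align*}
each $\zeta_j$ being a finite sum of terms $g\,e$ with $g\in\FC$ and $e\in\LL$. Here $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert--Schmidt norm. Every $b\in\mathbb{D}^{1,1}(\LL)$ has this property.

\begin{thm}\label{t:sde}
If $b$ has bounded variation, then pathwise uniqueness holds among finite-energy solutions of \eqref{e:sde}. If in addition
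\begin{align}\label{e:nov}
 \ex\left[\exp\left(\int_0^1b_t(B)\cdot dB_t-\frac12|b(B)|_\LL^2\right)\right]=1,
\end{align}
then \eqref{e:sde} has a strong solution of finite energy.
\end{thm}

Thus, under \eqref{e:nov}, the exponential moment of $\|Db\|_{\mathrm{HS}}^2$ required in \cite{uz} can be replaced by a first moment of $\|Db\|_{\mathrm{HS}}$. Sobolev and bounded variation vector fields on the Wiener space were studied by Ambrosio and Figalli \cite{af} and Trevisan \cite{tre}. Those works concern a different problem, namely flows in an auxiliary time variable.

A feedback rule that switches at a threshold usually does not have bounded variation as an $\LL$-valued map, but it can be treated in the same way.

\begin{thm}\label{t:bang}
Let $G:[0,1]\times\W\to\R$ be progressively measurable, with
$|G_t(w)-G_t(w')|\le K\sup_{s\le t}|w(s)-w'(s)|$ for some constant $K$. Let $a_0,a_1\in\R^d$. Then, for Lebesgue-almost every $c\in\R$, equation \eqref{e:sde} with $b_t=a_0+a_1\ind_{\{G_t>c\}}$ has a pathwise unique strong solution.
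\end{thm}

Both theorems follow from one criterion.

\begin{prop}\label{p:sde}
Let $1\le p\le2$. Suppose that there are measurable maps $b^n:[0,1]\times\W\to\R^d$ and $\Gamma^n:[0,1]\times\W\to[0,\infty)$ such that $b^n\to b$ in $dt\otimes\wm$-measure,
\begin{align}\label{e:ug}
 \Bigl|b^n_t\Bigl(w+\int_0^\cdot k\,ds\Bigr)-b^n_t(w)\Bigr|
 \le\|k\|_{L^p[0,t]}\int_0^1\Gamma^n_t\Bigl(w+\theta\int_0^\cdot k\,ds\Bigr)\,d\theta
\end{align}
for all $t$, $w$ and $k\in\LL$, and
\begin{align*}
 A:=\sup_n\int_\W\|\Gamma^n(w)\|_{L^p[0,1]}\,\wm(dw)<\infty.
\end{align*}
Then pathwise uniqueness holds among finite-energy solutions of \eqref{e:sde}.
\end{prop}

\begin{proof}
Let $X^0$ and $X^1$ be two such solutions on one filtered space, driven by the same $B$. Put $v^i=b(X^i)$, and define $k$, $X^\theta$ and $\E^\theta$ as in Subsection~\ref{ss:comp}. By \eqref{e:etheta}, $\E_*:=\min_\theta\E^\theta_\infty$ is a.s.\ positive. Pass to a subsequence along which $b^n\to b$ almost everywhere, and set
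\begin{align*}
 \gamma_t:=\liminf_{n\to\infty}\int_0^1\Gamma^n_t(X^\theta)\,d\theta.
\end{align*}
By Fatou's lemma, Minkowski's inequality and \eqref{e:gir},
\begin{align*}
 \ex\bigl[\E_*\|\gamma\|_{L^p[0,1]}\bigr]
 \le\liminf_{n\to\infty}\int_0^1\ex\bigl[\E^\theta_\infty\|\Gamma^n(X^\theta)\|_{L^p[0,1]}\bigr]\,d\theta\le A.
\end{align*}
Hence $\gamma\in L^p[0,1]$ a.s. The laws of $X^0$ and $X^1$ are absolutely continuous with respect to $\wm$, again by \eqref{e:gir}. We may therefore take $w=X^0$ in \eqref{e:ug} and let $n\to\infty$. This gives, a.s.,
\begin{align*}
 |k_t|^p\le\gamma_t^p\int_0^t|k_s|^p\,ds\quad\text{for a.e. }t\in[0,1].
\end{align*}
Gronwall's lemma yields $k=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sde}]
The $\zeta_j$ need not be adapted, so we construct adapted approximations. Let $\mathcal{G}_n$ be generated by $w(i2^{-n})$, $i\le2^n$, and let $\{Q_s\}$ be the Ornstein--Uhlenbeck semigroup on $\W$. Let $\Pi_n$ be the contraction of $\LL$ that replaces a function, on each dyadic subinterval of $[0,1]$ of length $2^{-n}$, by its mean over the preceding one. On the first interval and after time $1$, it replaces the function by zero. Put
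\begin{align*}
 T_n\zeta:=Q_{1/n}\,\ex_{\wm}[\Pi_n\zeta\mid\mathcal{G}_n],\qquad b^n:=T_nb.
\end{align*}
Each of the three operations is a contraction of $L^1(\wm;\LL)$, and each, applied to $b$, converges to $b$. Hence $b^n\to b$ in that space.

Since $b$ is adapted, $b^n_t$ is a smooth function of the $w(i2^{-n})$ with $i2^{-n}\le t$. So \eqref{e:ug} holds with $p=2$ and $\Gamma^n_t=\|Db^n_t\|_{\mathrm{HS}}$, and $\|\Gamma^n\|_{L^2[0,1]}=\|Db^n\|_{\mathrm{HS}}$. The usual commutation rules for $D$ give
\begin{align*}
 \int_\W\|DT_n\zeta_j\|_{\mathrm{HS}}\,d\wm\le\int_\W\|D\zeta_j\|_{\mathrm{HS}}\,d\wm.
\end{align*}
The finite-dimensional Mehler kernel and its gradient in the first variable are bounded functions of the second variable. Hence $DT_n\zeta_j\to Db^n$ pointwise as $j\to\infty$. Fatou's lemma now shows that $A<\infty$, and Proposition~\ref{p:sde} applies.

Under \eqref{e:nov}, Girsanov's theorem provides a weak solution of finite energy. The Yamada--Watanabe argument \cite[Section~5.3.D]{ks} compares only copies of this solution, and so shows that it is strong.
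\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bang}]
Let $\rho$ be the image of $dt\otimes\wm$ under $G$. By Lebesgue's differentiation theorem, $\sup_nn\,\rho([c,c+1/n])<\infty$ for almost every $c$. Fix such a $c$. Take nondecreasing $C^1$-functions $\phi_n$ that vanish on $(-\infty,c]$, equal $1$ on $[c+1/n,\infty)$, and satisfy $\phi_n'\le2n$. Then $b^n_t:=a_0+a_1\phi_n(G_t)$ converges to $b_t$ everywhere. Condition \eqref{e:ug} holds with $p=1$ and $\Gamma^n_t=K|a_1|\phi_n'(G_t)$, and
\begin{align*}
 A\le2K|a_1|\sup_nn\,\rho([c,c+1/n])<\infty.
\end{align*}
As $b$ is bounded, every solution has finite energy and \eqref{e:nov} holds. We conclude by Proposition~\ref{p:sde} and the Yamada--Watanabe theorem.
\end{proof}

\end{document}
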